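# One Maximum and One Symmetry: A short proof of the identification theorem for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian differential privacy (GDP) summarizes the protection offered by an algorithm in one number. Liu, Sun, Jiang and Kong showed that a single limit, formed from the tail of the privacy profile, decides whether an algorithm has any GDP guarantee. In this paper, we prove their identification theorem from the definitions in about a page. The proof maximizes one function of one variable and uses the symmetry between the two errors of a test. It needs no duality theorem, no partial order on $(\epsilon,\delta)$-DP conditions, no sharp Gaussian asymptotics and no implicit function. It also gives an explicit parameter: an algorithm that meets the $\mu$-GDP condition for all $\epsilon>\epsilon_t$ is $(\mu+2\epsilon_t/\mu)$-GDP. As an application, we consider $\epsilon$-DP algorithms and show that the constant $2$ cannot be lowered.

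## 1 Introduction

Statistics computed from personal records can reveal a good deal about the people behind them. Differential privacy (DP) limits this risk by requiring that no single record have much influence on what is released. Call two datasets *neighbours* if they differ in one record.

**Definition 1.1** [5] Let $\epsilon,\delta\ge0$. A randomized algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* when
$$P[\mathcal A(S')\in E]\le e^\epsilon P[\mathcal A(S)\in E]+\delta$$
for all neighbours $S,S'$ and all events $E$. We abbreviate $(\epsilon,0)$-DP to *$\epsilon$-DP*.

This definition can be read as a limit on hypothesis testing [9, 7]. An attacker sees an output $z$ and must decide whether it came from $S$ or from its neighbour $S'$. A *test* is a measurable function $\psi$ with values in $[0,1]$, where $\psi(z)$ is the probability of answering $S'$. Its type I and type II errors are
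$$\alpha=\mathbb E\,\psi(\mathcal A(S)),\qquad \beta=1-\mathbb E\,\psi(\mathcal A(S')).$$
We call any $(\alpha,\beta)$ that arises in this way an *error pair* of $\mathcal A$. GDP compares these errors with those for testing $N(0,1)$ against $N(\mu,1)$. Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $0<\mu<\infty$.

**Definition 1.2** [4] Let $f_\mu$ be the continuous function on $[0,1]$ with $f_\mu(\Phi(-x))=\Phi(x-\mu)$ for all real $x$. An algorithm is *$\mu$-GDP* when all of its error pairs satisfy $\beta\ge f_\mu(\alpha)$. It is *GDP* when it is $\mu$-GDP for some $\mu$.

GDP has an exact composition rule [4] and has been proposed as a standard for reporting privacy guarantees [6]. Many algorithms, however, come only with a family of $(\epsilon,\delta)$ guarantees. The identification theorem of Liu, Sun, Jiang and Kong [8, Theorems 3.2 and 3.3] says when such a family amounts to GDP: $\delta$ must eventually fall below $e^{-c\epsilon^2}$ for some $c>0$. More recently, Chen, Pandey and Awan [3] settled the related problem of converting zero-concentrated DP to GDP. They obtain sharp constants from a more delicate analysis of Rényi divergences.

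The only earlier proof of the identification theorem that we know is the one in [8]. It has four ingredients:

- the equivalence between $\mu$-GDP and a family of $(\epsilon,\delta)$ guarantees, quoted from [4, Corollary 2.13];
- the partial order of implication among $(\epsilon,\delta)$-DP conditions [8, Theorem 2.1];
- an exact asymptotic formula for the Gaussian privacy profile, derived from two-sided Mills ratio bounds and L'Hôpital's rule [8, Lemma 3.1];
- an implicitly defined transformation of privacy profiles, together with its monotonicity.

The proof below assumes none of these. It recovers the first as a special case and has no use for the other three.

### 1.1 Outline

We begin by writing the privacy profile in terms of error pairs and recording their symmetry. We then state one lemma and derive the identification theorem in two steps. The first turns a condition on the tail into a GDP guarantee, and the second determines which tail conditions hold. We also explain a correction that the printed statement in [8] requires.

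The remaining sections translate the result into the language of the transformation in [8] and work through examples. The full proof of the theorem consists of the two observations in Section 2 and Proofs A.1–A.3.

## 2 Privacy profiles and a symmetry of error pairs

The *privacy profile* [2, 1] of $\mathcal A$ assigns to each $\epsilon\ge0$ the least $\delta$ for which $\mathcal A$ is $(\epsilon,\delta)$-DP. We denote it by $\delta_{\mathcal A}$ and use two standard observations.

First,
$$\delta_{\mathcal A}(\epsilon)=\sup\{1-\beta-e^\epsilon\alpha:\ (\alpha,\beta)\text{ is an error pair of }\mathcal A\}.\tag{1}$$
For tests that are indicators of events, this restates Definition 1.1. Other tests do not raise the supremum, because $\psi=\int_0^1\mathbf 1\{\psi>u\}\,du$ is an average of indicators.

Second,
$$\text{if }(\alpha,\beta)\text{ is an error pair of }\mathcal A,\text{ then so is }(\beta,\alpha).\tag{2}$$
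Indeed, exchange $S$ with $S'$ and replace $\psi$ by $1-\psi$. This is the symmetry behind [4, Proposition 2.4].

## 3 The identification of GDP algorithms

The benchmark for all profiles is that of the Gaussian mechanism [2],
$$\delta_\mu(\epsilon)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).\tag{3}$$
For our purposes, (3) is simply the definition of $\delta_\mu$.

**Definition 3.1** (Tail condition [8]) Let $0\le\epsilon_t<\infty$. We call $\mathcal A$ *$(\epsilon_t,\mu)$-tail GDP* when $\delta_{\mathcal A}\le\delta_\mu$ on $(\epsilon_t,\infty)$.

The two terms of (3) nearly cancel for large $\epsilon$, which is why [8] turns to precise asymptotics. The cancellation can be avoided by viewing (3) as a maximum.

**Lemma 3.1** *For all $\epsilon\ge0$ and all real $x$,*
$$\Phi(\mu-x)-e^\epsilon\Phi(-x)\le\delta_\mu(\epsilon),$$
*with equality at $x=\epsilon/\mu+\mu/2$.*

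This known fact is the Neyman–Pearson calculation for two Gaussians that underlies [2] and [4]. Its proof is one differentiation. The equality case gives our first theorem.

**Theorem 3.1** *If $\mathcal A$ is $\mu$-GDP, then $\delta_{\mathcal A}\le\delta_\mu$ on $[0,\infty)$. If $\mathcal A$ is $(\epsilon_t,\mu)$-tail GDP, then it is $(\mu+2\epsilon_t/\mu)$-GDP. In particular, $\mathcal A$ is GDP if and only if it satisfies some tail condition.*

The last sentence is [8, Theorem 3.2], and the case $\epsilon_t=0$ gives [4, Corollary 2.13]. We have not seen the explicit parameter elsewhere.

To see why small values of $\epsilon$ can be ignored, write an error pair as $(\Phi(-x),\Phi(-y))$. In these familiar coordinates, used also in [3], $\mu$-GDP says that $x+y\le\mu$. By symmetry we may take $x\ge y$. A large value of $x+y$ then forces a large $x$, and by Lemma 3.1 a large $x$ corresponds to a large $\epsilon$.

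To decide which tail conditions hold, define
$$\mu_t=\limsup_{\epsilon\to\infty}\frac{\epsilon}{\sqrt{-2\log\delta_{\mathcal A}(\epsilon)}}\in[0,\infty].$$
The ratio is read as $0$ when $\delta_{\mathcal A}(\epsilon)=0$ and as $\infty$ when $\delta_{\mathcal A}(\epsilon)=1$. This is the quantity in [8], except that we do not assume that the limit exists.

**Theorem 3.2** (Identification) *For every algorithm $\mathcal A$, the following hold.*

*(a) If $\mathcal A$ is $\mu$-GDP, or merely $(\epsilon_t,\mu)$-tail GDP for some $\epsilon_t$, then $\mu\ge\mu_t$.*

*(b) If $\mu>\mu_t$, then $\mathcal A$ is $(\epsilon_t,\mu)$-tail GDP for some $\epsilon_t$.*

*(c) $\mathcal A$ is GDP if and only if $\mu_t<\infty$.*

Only (b) requires a lower bound on $\delta_\mu$. We obtain it by applying Lemma 3.1 to the right of the maximizer, where the first term dominates the second and crude estimates suffice. All proofs are in Appendix A.

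One point about the statement needs care. Read literally, [8, Theorem 3.3] says that $\mathcal A$ is $\mu$-GDP for *every* $\mu\ge\mu_t$, and this is false. Fix $m>0$, and let $\mathcal R_m$ be randomized response, reporting its input bit correctly with probability $\Phi(m/2)$. It is $\epsilon_0$-DP for
$$\epsilon_0=\log\frac{\Phi(m/2)}{\Phi(-m/2)},\tag{4}$$
so $\mu_t=0$. Yet it has the error pair $(\Phi(-m/2),\Phi(-m/2))$, so it is not $\mu$-GDP for any $\mu<m$.

The literal reading is evidently not the intended one. The outline of [8] presents the criterion as deciding whether an algorithm is GDP and as giving a lower bound on $\mu$, which are (c) and (a). Its proof there establishes the identity in Corollary 4.1 below, which is (a) and (b) together. Theorem 3.2 thus has the full strength of the result proved in [8].

## 4 The limit of the Gaussian differential privacy transformation

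The Gaussian differential privacy transformation of [8] sends $\epsilon$ to the solution $\mu$ of $\delta_\mu(\epsilon)=\delta_{\mathcal A}(\epsilon)$. The left side in Lemma 3.1 increases strictly with $\mu$, and hence so does its maximum $\delta_\mu(\epsilon)$. The solution, whenever it exists, is therefore
$$G_{\mathcal A}(\epsilon)=\inf\{\mu>0:\delta_{\mathcal A}(\epsilon)\le\delta_\mu(\epsilon)\}.$$
We take this as the definition in all cases, with $\inf\emptyset=\infty$.

**Corollary 4.1** *For every algorithm $\mathcal A$, $\ \limsup_{\epsilon\to\infty}G_{\mathcal A}(\epsilon)=\mu_t$.*

## 5 Applications

### 5.1 Algorithms known only through their guarantees

An upper bound on the profile gives an upper bound on $\mu_t$, so a stated guarantee can be used without first refining it near the origin. For example, [8] considers algorithms whose noise level is $\sigma=A\epsilon^{-1}\sqrt{\log(B/\delta)}$. If this guarantee is valid for all large $\epsilon$, then $\delta_{\mathcal A}(\epsilon)\le Be^{-\sigma^2\epsilon^2/A^2}$ for those $\epsilon$. Hence $\mu_t\le A/(\sqrt2\,\sigma)$, and the algorithm is GDP.

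### 5.2 $\epsilon$-DP and the constant in Theorem 3.1

Let $\epsilon_0>0$. An $\epsilon_0$-DP algorithm, such as the Laplace mechanism, is $(\epsilon_0,\mu)$-tail GDP for every $\mu$. Taking $\mu=\sqrt{2\epsilon_0}$ in Theorem 3.1 shows that it is $\sqrt{8\epsilon_0}$-GDP. This is weaker than the exact conversion in [8, Theorem 5.1].

Nevertheless, the parameter in Theorem 3.1 cannot be replaced by $\mu+c\,\epsilon_t/\mu$ for any constant $0\le c<2$. Since $\Phi(-m/2)\ge\varphi(m/2+1)$, the value in (4) satisfies $\epsilon_0\le m^2/8+O(m)$. For $\mathcal R_m$, with $\mu=m/2$ and $\epsilon_t=\epsilon_0$, we get
$$\mu+\frac{c\,\epsilon_t}{\mu}\le\Big(\frac12+\frac c4\Big)m+O(1).$$
This is less than $m$ for large $m$, whereas $\mathcal R_m$ has no GDP parameter below $m$.

## 6 Conclusion and Future Work

The identification theorem follows from writing the Gaussian profile as a maximum. The maximizer, combined with the symmetry of error pairs, turns a tail condition into an explicit GDP guarantee. A point away from the maximizer determines the decay rate. It would be interesting to carry out the same two steps for trade-off functions generated by other symmetric log-concave distributions.

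## A Appendix: Proofs

**Proof A.1** Proof of Lemma 3.1:

The derivative of the left side in $x$ is $\varphi(x)\big(e^\epsilon-e^{\mu x-\mu^2/2}\big)$. It is positive before $x=\epsilon/\mu+\mu/2$ and negative after. At that point the left side equals (3). ∎

**Proof A.2** Proof of Theorem 3.1:

*Necessity of the tail condition:* If $\mathcal A$ is $\mu$-GDP, every error pair satisfies
$$1-\beta-e^\epsilon\alpha\le1-f_\mu(\alpha)-e^\epsilon\alpha\le\delta_\mu(\epsilon).$$
The second inequality is Lemma 3.1 when $\alpha=\Phi(-x)$, and it extends to $\alpha\in\{0,1\}$ by continuity. Now apply (1).

*Sufficiency:* Let $\mathcal A$ be $(\epsilon_t,\mu)$-tail GDP and put $M=\mu+2\epsilon_t/\mu$. Suppose that some error pair has $\beta<f_M(\alpha)$. Then $\alpha,\beta<1$, and the strict inequality survives a slight increase of both. So there are real $x,y$ with
$$\alpha\le\Phi(-x),\qquad\beta\le\Phi(-y),\qquad x+y>M.$$
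By (2) we may assume that $x\ge y$. Then $x>M/2$, so $\epsilon:=\mu x-\mu^2/2$ exceeds $\epsilon_t$. By (1), the tail condition and the equality case of Lemma 3.1,
$$\Phi(y)\le1-\beta\le e^\epsilon\Phi(-x)+\delta_\mu(\epsilon)=\Phi(\mu-x).$$
Hence $x+y\le\mu\le M$, a contradiction. ∎

**Proof A.3** Proof of Theorem 3.2:

Integrating $\varphi(t-x)=e^{tx-x^2/2}\varphi(t)$ over $t\le s$ gives
$$\Phi(s-x)=e^{-x^2/2}\int_{-\infty}^se^{tx}\varphi(t)\,dt.\tag{5}$$
Taking $s=0$ yields the usual bound
$$\Phi(-x)\le e^{-x^2/2}\qquad(x\ge0).\tag{6}$$

*(a)* By Theorem 3.1, it suffices to treat the tail condition. For all large $\epsilon$, (3) and (6) give
$$\delta_{\mathcal A}(\epsilon)\le\Phi(\mu/2-\epsilon/\mu)\le e^{-(\epsilon/\mu-\mu/2)^2/2}.$$
Therefore $\mu_t\le\lim_{\epsilon\to\infty}\epsilon/(\epsilon/\mu-\mu/2)=\mu$.

*(b)* Choose $\nu$ with $\mu_t<\nu<\mu$. By the definition of $\mu_t$, we have $\delta_{\mathcal A}(\nu x)\le e^{-x^2/2}$ for all large $x$. For $x\ge0$, Lemma 3.1, (5) and (6) give
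$$\delta_\mu(\nu x)\ge\Phi(\mu-x)-e^{\nu x}\Phi(-x)\ge e^{\nu x-x^2/2}\left(\int_\nu^\mu e^{(t-\nu)x}\varphi(t)\,dt-1\right).$$
The integral tends to infinity with $x$, by monotone convergence. Hence $\delta_\mu(\nu x)\ge e^{-x^2/2}\ge\delta_{\mathcal A}(\nu x)$ for all large $x$, which is the tail condition.

*(c)* Necessity follows from (a). Sufficiency follows from (b) and Theorem 3.1. ∎

**Proof A.4** Proof of Corollary 4.1:

If $\mu>\mu_t$, then Theorem 3.2(b) gives $G_{\mathcal A}(\epsilon)\le\mu$ for all large $\epsilon$. Thus $\limsup G_{\mathcal A}\le\mu_t$.

If $\mu>\limsup G_{\mathcal A}$, then $\delta_{\mathcal A}(\epsilon)\le\delta_\mu(\epsilon)$ for all large $\epsilon$, because $\delta_\mu(\epsilon)$ increases with $\mu$. Theorem 3.2(a) gives $\mu\ge\mu_t$. Thus $\limsup G_{\mathcal A}\ge\mu_t$. ∎
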